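# Optimal stopping via pathwise dual Galerkin equations: recovering the Doob martingale uniformly in the horizon

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dual Monte Carlo methods for optimal stopping search a prescribed class of martingales for an approximation to the Doob martingale of the Snell envelope. Since the Doob martingale is not observed, it cannot be projected on the class directly, and the known recovery guarantees deteriorate exponentially with the number of exercise dates. We show that no such loss is necessary. On every closed convex class of square integrable martingales, a Galerkin problem built from pathwise maxima has exactly one solution, and its $L^2$ distance from the Doob martingale is at most 12 times the smallest possible distance. The constant is the same for all horizons, filtrations and rewards, and it also applies to Dynkin games. In particular, the error of backward dual regression is not amplified by the number of dates. For optimal stopping with $K$ basis martingales and $N$ paths, sampling adds an error of order $\sqrt{K/N}$ under moment conditions, which is minimax optimal. For bounded bases, one subsimulation per date makes the additional error exponentially small in $N/K$. The main tool is a new martingale inequality, proved with a Bellman function on the space of distributions.

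**Keywords:** optimal stopping, Doob martingale, Galerkin method, Dynkin game, variance reduction

**AMS Subject Classification:** 60G40, 60G42, 65C05.

## 1 Introduction

Let $Z_0,\dots,Z_T$ be square integrable rewards adapted to a filtration $(\mathcal F_t)$ with trivial $\mathcal F_0$. Write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$ and $\Delta M_t=M_t-M_{t-1}$. Let $\mathcal M$ be the Hilbert space of square integrable martingales starting at zero, with scalar product $\langle M,M'\rangle=\mathbb E[M_TM'_T]$ and norm $\|M\|$. The duality of Rogers [15] and Haugh and Kogan [13] states that

$$Y_0^*=\sup_\tau\mathbb E Z_\tau=\min_{M\in\mathcal M}\mathbb E\max_{0\le t\le T}(Z_t-M_t),\tag{1}$$

where $\tau$ runs over the stopping times.

In general (1) has many minimisers, and they can give estimators of large variance [16, 8]. The one of most interest is the Doob martingale $M^*$ of the Snell envelope $Y^*$. It is the hedge of the corresponding Bermudan option. It is also *surely optimal* at every date, meaning that the pathwise maxima

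$$\theta_t(M)=\max_{t\le s\le T}(Z_s-M_s+M_t)\tag{2}$$

satisfy $\theta_t(M^*)=Y_t^*$ almost surely.

A numerical method works in a class $\Lambda\subset\mathcal M$, usually the span of $K$ basis martingales. Its error is then at least

$$\delta=\inf_{M\in\Lambda}\|M-M^*\|.$$

The question is whether an error of order $\delta$ can be reached from simulated paths of the reward and the basis alone, however large $T$ is.

Desai, Farias and Moallemi [12] minimise the mean in (1) over $\Lambda$. This controls the bias of the upper bound, but neither its variance nor the distance to $M^*$. Variance penalties [5] and randomisation [6, 8] were proposed as remedies.

Belomestny, Hildebrand and Schoenmakers [7] minimise the maximum of $\theta_0(M)$ over $N$ paths, and they prove that this recovers the coefficients of a surely optimal martingale. Their estimate holds on a sphere covering event and worsens as $N$ grows. For the basis treated in [7, Section 3.1], their bound on the probability of that event requires $N$ to be at least of order $4^T$. The event has probability zero if some nonzero element of $\Lambda$ vanishes at the optimal time.

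A second line of work builds the martingale backwards by regression. It was introduced by Schoenmakers, Zhang and Huang [16] and developed by Alfonsi, Kebaier and Lelong [3]. Let $\varepsilon_t$ be the $L^2$ error of the computed increment at date $t$, and let $\varepsilon_t^*$ be the best possible error. Proposition 2.1 of [3] gives

$$\varepsilon_t\le 2^{T-t}\max_s\varepsilon_s^*.\tag{3}$$

The authors observe no such growth numerically and leave a finer analysis open. Recent estimates for neural network methods, such as [17, Theorem 4.7] and the a posteriori bound [18, Theorem 4.2], also contain the number of dates as a factor.

We study the following equation on a linear space $\Lambda$: find $M\in\Lambda$ with

$$\mathbb E\sum_{t=1}^T\big(\Delta M_t-\theta_t(M)\big)\Delta M_t'=0\qquad\text{for all }M'\in\Lambda.\tag{4}$$

It contains no conditional expectations and needs no approximation of $Y^*$. If each basis martingale moves at a single date, (4) is the backward regression of [3]. If coefficients are shared between dates, as is allowed in [7, 12], it is one global equation. Our main result is that (4) has a unique solution $M^\Lambda$, and that

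$$\|M^\Lambda-M^*\|^2+\mathbb E\Big(\max_{0\le t\le T}(Z_t-M^\Lambda_t)-Y_0^*\Big)^2\le140\,\delta^2.\tag{5}$$

Thus the hedging error, the bias and the standard deviation are all at most $12\delta$. Nothing is assumed beyond square integrability. In particular, (3) can be replaced by $\sum_t\varepsilon_t^2\le140\sum_t(\varepsilon_t^*)^2$. The result extends to convex classes and to Dynkin games, whose pathwise value is not convex in $M$.

Estimate (5) has the form of Céa's lemma [11]. The usual proof of such a lemma divides a Lipschitz constant by a monotonicity constant. Here the monotonicity constant is $1/2$, but the elementary Lipschitz bound is $T$. The central step is an inequality, Theorem 3.1, which replaces the Lipschitz bound and has an absolute constant.

Section 2 formulates the problem and proves that it is well posed. Section 3 contains the error estimates, including those for finitely many paths. Section 4 gives a lower bound and a counterexample. The longer proofs are in the Appendix.

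## 2 Pathwise equations in the optimal stopping problem

Only two properties of the map $y\mapsto\max(Z_t,y)$ will matter, so we consider a general recursion

$$Y_T^*=Z_T,\qquad C_t=\mathbb E_tY^*_{t+1},\qquad Y_t^*=\Phi_t(C_t),\quad t<T.\tag{6}$$

Throughout, $\Phi_t:\Omega\times\mathbb R\to\mathbb R$ is $\mathcal F_t\otimes\mathcal B(\mathbb R)$-measurable, $\Phi_t(0)\in L^2$, and $\Phi_t(\omega,\cdot)$ is **nondecreasing and 1-Lipschitz**. The Doob martingale is defined by $\Delta M_t^*=Y_t^*-C_{t-1}$. The main examples are as follows.

1. *Optimal stopping:* $\Phi_t(y)=\max(Z_t,y)$.

2. *Dynkin games* with square integrable adapted barriers $Z\le Z'$: $\Phi_t(y)=\min(Z_t',\max(Z_t,y))$.

3. *Implicit schemes for reflected backward equations*, $Y_t^*=\max(Z_t,C_t+f_t(Y_t^*))$, where $f_t$ is adapted, continuous and nonincreasing, with $f_t(0)\in L^2$. Here $\Phi_t(y)=\max(Z_t,(\mathrm{id}-f_t)^{-1}(y))$.

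For $M\in\mathcal M$ define, path by path,

$$\theta_T(M)=Z_T,\qquad\theta_{t-1}(M)=\Phi_{t-1}\big(\theta_t(M)-\Delta M_t\big).\tag{7}$$

In case 1 this is (2). Pathwise representations of this kind are known for games [14] and for backward equations [9]. Induction gives $\theta_t(M)\in L^2$ and $\theta_t(M^*)=Y_t^*$.

**Lemma 2.1** *For $M,M'\in\mathcal M$ put*

$$e_t=\Delta M'_t-\Delta M_t,\qquad x_t=\theta_t(M)-\theta_t(M'),\qquad w_t=x_t+e_t.$$

*On every path,*

$$|x_{t-1}|\le|w_t|\le\max_{t\le s\le T}|e_t+\dots+e_s|,\qquad t=1,\dots,T,\tag{8}$$

*and*

$$2\sum_{t=1}^Tw_te_t=\sum_{t=1}^Te_t^2+x_0^2+\sum_{t=1}^T(w_t^2-x_{t-1}^2).\tag{9}$$

**Proof.** By (7), $x_{t-1}=a_tw_t$ for some $a_t\in[0,1]$. Hence $w_{t-1}=(1-a_t)e_{t-1}+a_t(e_{t-1}+w_t)$ for $t\ge2$. Since $w_T=e_T$, backward induction shows that $w_t$ is a convex combination of the sums in (8). For (9), sum the identity $2w_te_t=e_t^2+w_t^2-x_t^2$ and use $x_T=0$. ∎

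Identity (9) is in the spirit of the pathwise proofs of Doob's inequality in [1].

Define the *residual* $\mathcal R(M)\in\mathcal M$ by

$$\Delta\mathcal R(M)_t=\Delta M_t-\mathbb E_t\theta_t(M)+\mathbb E_{t-1}\theta_t(M).$$

Then $\mathcal R(M^*)=0$, and $\langle\mathcal R(M),M'\rangle$ is the left side of (4). For a nonempty closed convex set $\Lambda\subset\mathcal M$, the *Galerkin problem* is to find $M^\Lambda\in\Lambda$ such that

$$\langle\mathcal R(M^\Lambda),M-M^\Lambda\rangle\ge0\qquad\text{for all }M\in\Lambda.\tag{10}$$

For a linear space this is (4).

**Lemma 2.2** *For all $M,M'\in\mathcal M$,*

$$2\langle\mathcal R(M)-\mathcal R(M'),M-M'\rangle\ge\|M-M'\|^2+\mathbb E\big(\theta_0(M)-\theta_0(M')\big)^2.\tag{11}$$

*Problem (10) has exactly one solution.*

**Proof.** In the notation of Lemma 2.1,

$$\langle\mathcal R(M)-\mathcal R(M'),M''\rangle=-\mathbb E\sum_tw_t\Delta M_t''.$$

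Taking $M''=M-M'$, we obtain (11) from (8) and (9). Also, (8) gives $\sum_tw_t^2\le T^2\sum_te_t^2$, so $\mathcal R$ is $T$-Lipschitz.

We now use Zarantonello's argument [19]. Let $P_\Lambda$ be the metric projection on $\Lambda$ and let $\gamma=1/(2T^2)$. The map $M\mapsto P_\Lambda(M-\gamma\mathcal R(M))$ has squared Lipschitz constant at most $1-\gamma+\gamma^2T^2<1$. Its fixed points are exactly the solutions of (10). ∎

For the empirical problem, let $\Lambda$ be spanned by the components of $\mathbf M=(M^1,\dots,M^K)^\top$, and write $M(\alpha)=\alpha^\top\mathbf M$. A single path determines

$$g(\alpha)=\sum_{t=1}^T\big(\Delta M_t(\alpha)-\theta_t(M(\alpha))\big)\Delta\mathbf M_t,\qquad Q=\sum_{t=1}^T\Delta\mathbf M_t\Delta\mathbf M_t^\top.$$

Let $\hat g$ and $\hat Q$ be their averages over $N$ independent paths. We estimate the coefficients by solving

$$\hat g(\hat\alpha)=0.\tag{12}$$

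**Lemma 2.3** *For every sample and all $\alpha,\alpha'\in\mathbb R^K$,*

$$(\alpha-\alpha')^\top\big(\hat g(\alpha)-\hat g(\alpha')\big)\ge\tfrac12(\alpha-\alpha')^\top\hat Q(\alpha-\alpha').\tag{13}$$

*If $\hat Q$ is invertible, then (12) has exactly one solution, and the iteration $\alpha\mapsto\alpha-\hat Q^{-1}\hat g(\alpha)/(2T^2)$ converges to it geometrically.*

**Proof.** Lemma 2.1 holds path by path. The proof of Lemma 2.2 therefore applies with the empirical mean, the scalar product $\alpha^\top\hat Q\alpha'$ and the operator $\hat Q^{-1}\hat g$. ∎

If each basis martingale moves at a single date, then (12) is block triangular, because $\theta_t(M)$ depends only on increments after $t$. It is solved by $T$ least squares regressions on the same paths, and $\hat\alpha$ is exactly the estimator of [3, equation (21)].

## 3 Convergence analysis of the Galerkin problem

All upper bounds in this section rest on the following inequality, whose proof occupies Appendices A and B.

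**Theorem 3.1** *For every recursion (6) and every $M\in\mathcal M$,*

$$\|\mathcal R(M)\|^2\le70\,\langle\mathcal R(M),M-M^*\rangle.\tag{14}$$

Our main result follows quickly from it.

**Theorem 3.2** *Let $\Lambda\subset\mathcal M$ be nonempty, closed and convex, and let $\delta=\min_{M\in\Lambda}\|M-M^*\|$. The solution of (10) satisfies*

$$\|M^\Lambda-M^*\|^2+\mathbb E\big(\theta_0(M^\Lambda)-Y_0^*\big)^2\le140\,\delta^2.$$

*In particular, $\|M^\Lambda-M^*\|\le12\delta$.*

**Proof.** Put $I=\langle\mathcal R(M^\Lambda),M^\Lambda-M^*\rangle$ and $M^\circ=P_\Lambda M^*$. By (10) and (14),

$$I\le\langle\mathcal R(M^\Lambda),M^\circ-M^*\rangle\le\sqrt{70I}\,\delta.$$

Thus $I\le70\delta^2$. Now apply (11) with $M'=M^*$. ∎

The residual also measures the error of a martingale obtained in any other way.

**Corollary 3.3** *For every $M\in\mathcal M$,*

$$\tfrac12\|M-M^*\|\le\|\mathcal R(M)\|\le70\|M-M^*\|,$$

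*and*

$$\mathbb E\big(\theta_0(M)-Y_0^*\big)^2\le\|\mathcal R(M)\|^2,\qquad\mathbb E\max_t\big(\theta_t(M)-Y_t^*\big)^2\le16\|M-M^*\|^2.$$

**Proof.** Write $r=\|\mathcal R(M)\|$ and $\varepsilon=\|M-M^*\|$. By (11), $\varepsilon^2+\mathbb E(\theta_0(M)-Y_0^*)^2\le2r\varepsilon\le r^2+\varepsilon^2$. By (14), $r^2\le70r\varepsilon$. These give the first three inequalities. The last follows from (8) and Doob's inequality. ∎

The last inequality shows that $M^\Lambda$ is close to surely optimal at all dates simultaneously. The first two show that a minimiser of $\|\mathcal R(M)\|$ over any class, convex or not, has error at most $140\delta$.

We turn to the sampling error. From now on $\Lambda$ is a linear space of dimension $K$ and the basis is orthonormal, so that $\mathbb EQ=\mathrm{Id}$. For (12) this is only a normalisation, since $M(\hat\alpha)$ does not depend on the choice of basis. Write $M^\Lambda=M(\alpha^\Lambda)$ and set

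$$\sigma^2=\mathbb E|g(\alpha^\Lambda)|^2,\qquad v=\lambda_{\max}(\mathbb EQ^2),\qquad\mathcal E_N=\{\lambda_{\min}(\hat Q)\ge\tfrac12\}.$$

**Theorem 3.4** *Suppose that $\sigma$ and $v$ are finite. On $\mathcal E_N$ equation (12) has a unique solution, and*

$$\Big(\mathbb E\big[\|M(\hat\alpha)-M^*\|^2\,1_{\mathcal E_N}\big]\Big)^{1/2}\le12\delta+\frac{4\sigma}{\sqrt N},\qquad\mathbb P(\mathcal E_N^c)\le Ke^{-N/(8v)}.\tag{15}$$

In (15) the norm is computed with $\hat\alpha$ held fixed, and the outer expectation is over the sample. The proof is in Appendix C. For optimal stopping, Section 3.1 gives conditions under which $\sigma^2$ and $v$ are of order $K$, uniformly in $T$. The event $\mathcal E_N$ then needs only about $K\log K$ paths, and there is no upper restriction on $N$.

The term $\sqrt{K/N}$ cannot be avoided with ordinary paths (Section 4). It can be removed by one layer of subsimulation, as used by Andersen and Broadie [4], with only one inner path per date.

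Suppose that $\Omega$ is a product of Polish spaces with its coordinate filtration. Given $\alpha$, draw an outer path. For each $t<T$ draw an inner path that agrees with it up to time $t$ and then follows the conditional law given $\mathcal F_t$. The inner paths are conditionally independent given the outer path. Let $u_t$ be the value of $\theta_{t+1}(M(\alpha))-\Delta M_{t+1}(\alpha)$ on the inner path started at $t$. Put $y_t=\Phi_t(u_t)$ for $t<T$ and $y_T=Z_T$, and define on the outer path

$$G(\alpha)=\sum_{t=1}^T\big(\Delta M_t(\alpha)-y_t+u_{t-1}\big)\Delta\mathbf M_t.$$

**Theorem 3.5** *Suppose that, almost surely,*

$$\sum_t|\Delta\mathbf M_t|^2\le\kappa K,\qquad\sum_t\mathbb E_{t-1}|\Delta\mathbf M_t|^2\le\kappa K.\tag{16}$$

*Let $\alpha^{(0)}=0$ and $\alpha^{(n+1)}=\alpha^{(n)}-G(\alpha^{(n)})/(400\kappa K)$, with fresh paths at each step. Then, for every recursion (6),*

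$$\mathbb E\|M(\alpha^{(N)})-M^*\|^2\le280\,\delta^2+e^{-N/(1600\kappa K)}\|M^*\|^2.$$

The proof is in Appendix D. When $M^*\in\Lambda$, the coefficients converge geometrically to the exact ones. This is a counterpart of the exact recovery in [7, Proposition D.3] that needs no covering condition. We have not tried to optimise the numerical constants.

### 3.1 Discussion of conditions

Theorems 3.1 and 3.2 impose no condition on the basis. It remains to bound $\sigma$ and $v$. Write $X^\sharp=\max_t|X_t|$, and let $\|\cdot\|_p$ denote the $L^p$ norm. We use Doob's inequality and Burkholder's inequality [10] in the form

$$\tfrac13\|M_T\|_4\le\Big\|\Big(\sum_t\Delta M_t^2\Big)^{1/2}\Big\|_4\le3\|M_T\|_4.\tag{17}$$

**Proposition 3.6** *Consider the optimal stopping problem.*

*(a) If $\|M_T\|_4\le\rho\|M_T\|_2$ for all $M\in\Lambda$, then $v\le81\rho^4K$ and $\sigma\le116\rho^2\sqrt K\,\|Z^\sharp\|_4$.*

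*(b) If $\operatorname{tr}Q\le\kappa K$ and $(\mathbf M^\sharp)^2\le\kappa K$ almost surely, then $v\le\kappa K$ and $\sigma\le99\sqrt{\kappa K}\,\|Z^\sharp\|_2$.*

**Proof.** For a nonincreasing real sequence $U$ and a vector sequence $m$ with $m_0=0$, summation by parts gives

$$\Big|\sum_{t=1}^TU_t\Delta m_t\Big|=\Big|U_Tm_T+\sum_{t=1}^{T-1}(U_t-U_{t+1})m_t\Big|\le3U^\sharp m^\sharp.\tag{18}$$

Write $M=M^\Lambda$. We have $\langle\mathcal R(M),M\rangle=0$, and $\theta_t(0)$ is nonincreasing in $t$. Hence (11) and (18) yield

$$\tfrac12\|M\|^2\le\mathbb E\sum_t\theta_t(0)\Delta M_t\le6\|Z^\sharp\|_2\|M\|,$$

so $\|M\|\le12\|Z^\sharp\|_2$.

With $U_t=\max_{s\ge t}(Z_s-M_s)$ we have

$$-g(\alpha^\Lambda)=\sum_tU_t\Delta\mathbf M_t+\sum_tM_{t-1}\Delta\mathbf M_t.$$

Apply (18) to the first sum and orthogonality of martingale differences to the second. This gives

$$\sigma\le3\big\|(Z^\sharp+M^\sharp)\mathbf M^\sharp\big\|_2+\big\|M^\sharp\sqrt{\operatorname{tr}Q}\big\|_2.\tag{19}$$

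Note also that $Q^2\preceq(\operatorname{tr}Q)Q$. Part (b) now follows from $\|M^\sharp\|_2\le24\|Z^\sharp\|_2$.

In case (a), Doob's inequality, Minkowski's inequality and (17) give

$$\|M^\sharp\|_4\le16\rho\|Z^\sharp\|_2,\qquad\|\mathbf M^\sharp\|_4\le\tfrac43\rho\sqrt K,\qquad\|\operatorname{tr}Q\|_2\le9\rho^2K,$$

and $\|a^\top Qa\|_2\le9\rho^2$ for unit vectors $a$. Since $\rho\ge1$, the Cauchy–Schwarz inequality yields both claims. ∎

Condition (a) can be checked date by date. If $\|\Delta M_t\|_4\le\rho_0\|\Delta M_t\|_2$ for all $t$ and all $M\in\Lambda$, then (17) and Minkowski's inequality give (a) with $\rho=3\rho_0$, whatever the value of $T$.

For games the sequence $\theta_t(M)-M_t$ need not be monotone, and our bound on $\sigma$ is weaker. Lemma 2.1 with $M=M^\Lambda$ and $M'=M^*$ gives $-g(\alpha^\Lambda)=\sum_t(C_{t-1}+w_t)\Delta\mathbf M_t$. If $\operatorname{tr}Q\le\kappa K$, then orthogonality, (8) and Theorem 3.2 imply

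$$\sigma\le\sqrt{\kappa K}\,\big(\|C^\sharp\|_2+48\sqrt T\,\delta\big).$$

Here the horizon multiplies only the approximation error. Theorems 3.2 and 3.5 are free of $T$ for games as well.

## 4 Examples

The first example shows that the rate in Theorem 3.4 is optimal. The term $\delta$ is necessary for any estimator with values in $\Lambda$, so we consider the sampling term.

Let $T=2$. Let $\zeta$ have density $\cos^2(\pi z/2)$ on $[-1,1]$, and let $\xi$ be independent of $\zeta$ and uniform on $\{-1,1\}^K$. Take $\mathcal F_1=\sigma(\zeta)$ and $\mathcal F_2=\sigma(\zeta,\xi)$. For an unknown $a\in\mathbb R^K$ set

$$Z_0=Z_1=1,\qquad Z_2=\zeta+a^\top\xi,\qquad\mathbf M_1=0,\qquad\mathbf M_2=\xi.$$

Then $Y_1^*=1$ and $M^*=M(a)$, so $\delta=0$. Condition (16) and both conditions of Proposition 3.6 hold, with $\kappa=1$ and $\rho=3^{1/4}$. The basis vanishes at the optimal times $0$ and $1$, so the covering event of [7] has probability zero.

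**Proposition 4.1** *Let $N\ge K$ and $h=1/(2\pi\sqrt N)$. For $a\in\{-h,h\}^K$ we have $\|Z^\sharp\|_4\le2$. Every estimator $\tilde\alpha$ based on $N$ independent paths of $(Z,\mathbf M)$ satisfies*

$$\max_{a\in\{-h,h\}^K}\mathbb E_a\|M(\tilde\alpha)-M^*\|^2\ge\frac K{8\pi^2N}.$$

**Proof.** First, $\|Z^\sharp\|_4\le1+3^{1/4}|a|\le2$. For the lower bound we use Assouad's method. Let $a$ and $a'$ differ only in coordinate $j$. Given $\xi$, the two laws of $Z_2$ differ by a shift of length $2h$. The square root of the density of $\zeta$ has a derivative of squared $L^2$ norm $\pi^2/4$. Hence the squared Hellinger distance $\int(\sqrt p-\sqrt q)^2$ is at most $\pi^2h^2$ for one path, and at most $1/4$ for $N$ paths.

The total variation distance between the two sample laws is therefore at most $1/2$. Since $(z-h)^2+(z+h)^2\ge2h^2$ for all $z$, it follows that

$$\mathbb E_a(\tilde\alpha_j-a_j)^2+\mathbb E_{a'}(\tilde\alpha_j-a_j')^2\ge h^2.$$

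Averaging over $a$ and summing over $j$ gives the lower bound $Kh^2/2$. ∎

Theorem 3.5 applies to the same example. Access to inner paths thus changes the best possible rate from polynomial to at least exponential.

The second example shows that Theorem 3.1 cannot be derived from the Lipschitz property of $\Phi_t$ alone. Let $\xi_1,\dots,\xi_T$ be independent symmetric signs generating the filtration, and put $\xi_0=1$. Take $Z_T=0$ and $\Phi_t(y)=\xi_t|y|$. These maps are 1-Lipschitz but not monotone, and $M^*=0$. For $\Delta M_t=-\xi_t$, recursion (7) gives $\theta_t(M)=(T-t)\xi_t$. Consequently

$$\frac{\|\mathcal R(M)\|^2}{\langle\mathcal R(M),M-M^*\rangle}=\frac{\sum_{j=1}^Tj^2}{\sum_{j=1}^Tj}=\frac{2T+1}3.$$

## A A Bellman function on distributions

We follow Burkholder's general strategy [10] of proving a martingale inequality by finding a special function that satisfies one-step estimates. The function constructed here depends on a whole distribution.

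For an integrable random variable $x$ and $p=(\lambda,k,\eta)\in\mathbb R^3$, put

$$J(x;p)=\lambda\,\mathbb E|x-k|+(k+\eta)\,\mathbb Ex-\lambda^2-4k^2-\tfrac52\eta^2,\qquad H(x)=\sup_pJ(x;p).$$

With $s=\mathbb E|x|$ we have $J(x;p)\le s(|\lambda|+|k|+|\eta|)-\frac12|p|^2$. Since $J$ is continuous in $p$ and vanishes at $p=0$, the supremum is attained and

$$0\le H(x)\le\tfrac32(\mathbb E|x|)^2.\tag{20}$$

### A.1 Monotone contractions

**Lemma A.1** *Let $\varphi:\mathbb R\to\mathbb R$ be nondecreasing and 1-Lipschitz, with $\varphi(0)=0$. If $w\in L^2$ and $x=\varphi(w)$, then*

$$H(x)\le H(w)+\tfrac52\,\mathbb E[w^2-x^2].$$

**Proof.** Let $s=\mathbb E|x|$ and $b=\mathbb Ex$, and let $p=(\lambda,k,\eta)$ maximise $J(x;\cdot)$. Optimality in each coordinate gives

$$2\lambda=\mathbb E|x-k|,\qquad5\eta=b,\qquad|8k-b|\le\lambda.\tag{21}$$

The last relation holds because $k\mapsto\lambda\mathbb E|x-k|$ is $\lambda$-Lipschitz.

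It follows that $|2\lambda-s|\le|k|$ and $8|k|\le s+\lambda$. Thus $16\lambda\le9s+\lambda$, and we obtain in turn

$$\lambda\le\tfrac35s,\qquad|k|\le\tfrac15s,\qquad|k+\eta|\le\tfrac25s\le\lambda.$$

Hence the function $f(y)=\lambda|y-k|+(k+\eta)y$ is $s$-Lipschitz, nonincreasing on $(-\infty,k]$ and nondecreasing on $[k,\infty)$. Moreover,

$$H(x)-H(w)\le J(x;p)-J(w;p)=\mathbb E[f(x)-f(w)].\tag{22}$$

Put $\psi=w-x$. Both $x$ and $\psi$ are nondecreasing functions of $w$ that vanish at $w=0$. We claim that

$$f(x)-f(w)\le5(\mathbb Ex^+)\,\psi^++5(\mathbb Ex^-)\,\psi^-.\tag{23}$$

Suppose that $w\le0$, so that $w\le x\le0$. If $k\ge0$, then $f(x)\le f(w)$. If $k<0$, then (21) gives $b\le\lambda\le\frac35s$, so $\mathbb Ex^-=(s-b)/2\ge s/5$. In that case $f(x)-f(w)\le s\psi^-\le5(\mathbb Ex^-)\psi^-$.

Suppose that $w>0$, so that $0\le x\le w$. If $k\le0$, then $f(x)\le f(w)$. If $k>0$, then (21) gives $b\ge-\frac35s$, so $\mathbb Ex^+=(s+b)/2\ge s/5$. In that case $f(x)-f(w)\le s\psi^+\le5(\mathbb Ex^+)\psi^+$. This proves (23).

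By Chebyshev's association inequality, two functions of $w$ that are monotone in the same direction have nonnegative covariance. Apply this to $x^+,\psi^+$ and to $x^-,\psi^-$. Together with (22) and (23), it gives

$$H(x)-H(w)\le5\,\mathbb E[x^+\psi^++x^-\psi^-]=5\,\mathbb E[x\psi].$$

Finally, $w^2-x^2=2x\psi+\psi^2\ge2x\psi$. ∎

### A.2 Martingale increments

For $x\in L^2$, let $J_t(x;p)$ and $H_t(x)$ denote $J$ and $H$ evaluated at a regular conditional distribution of $x$ given $\mathcal F_t$. The supremum may be restricted to $p\in\mathbb Q^3$, so $H_t(x)$ is $\mathcal F_t$-measurable. It is integrable by (20). If $p$ is square integrable and $\mathcal F_t$-measurable, then $H_t(x)\ge J_t(x;p)$, and $J_t(x;p)$ is given by the formula for $J$ with $\mathbb E_t$ in place of $\mathbb E$.

**Lemma A.2** *Let $x\in L^2$ and $e\in L^2(\mathcal F_t)$, with $\mathbb E_{t-1}e=0$. Put $w=x+e$ and $d=\mathbb E_tx-\mathbb E_{t-1}x$. Then, almost surely,*

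$$H_{t-1}(w)+\mathbb E_{t-1}\big[\tfrac1{10}d^2-ed-4e^2\big]\le\mathbb E_{t-1}H_t(x).$$

**Proof.** Fix $p=(\lambda,k,\eta)\in\mathbb Q^3$ and set $p'=(\lambda,\ k-e,\ \eta+d/5)$. We have $x-(k-e)=w-k$ and $\mathbb E_tx=\mathbb E_{t-1}w+d$. Therefore

$$\begin{aligned}H_t(x)\ge J_t(x;p')={}&\lambda\,\mathbb E_t|w-k|+\big(k+\eta-e+\tfrac d5\big)(\mathbb E_{t-1}w+d)\\&-\lambda^2-4(k-e)^2-\tfrac52\big(\eta+\tfrac d5\big)^2.\end{aligned}$$

Apply $\mathbb E_{t-1}$ and use $\mathbb E_{t-1}e=\mathbb E_{t-1}d=0$. This gives

$$\mathbb E_{t-1}H_t(x)\ge J_{t-1}(w;p)+\mathbb E_{t-1}\big[\tfrac15d^2-ed-4e^2-\tfrac1{10}d^2\big].$$

Take the supremum over $p\in\mathbb Q^3$. ∎

## B Proof of Theorem 3.1

Use the notation of Lemma 2.1 with $M'=M^*$. Then

$$e_t=\Delta M_t^*-\Delta M_t,\qquad x_t=\theta_t(M)-Y_t^*,\qquad w_t=\theta_t(M)-\Delta M_t-C_{t-1}.$$

By (6) and (7),

$$x_{t-1}=\varphi_{t-1}(w_t),\qquad\varphi_{t-1}(y)=\Phi_{t-1}(C_{t-1}+y)-\Phi_{t-1}(C_{t-1}).$$

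The map $\varphi_{t-1}$ is nondecreasing and 1-Lipschitz, and it vanishes at zero. It is also $\mathcal F_{t-1}\otimes\mathcal B(\mathbb R)$-measurable. This measurability is the reason for comparing with $M^*$; it fails for a general $M'$.

Consequently, the conditional law of $x_{t-1}$ given $\mathcal F_{t-1}$ is the image of that of $w_t$ under $\varphi_{t-1}(\omega,\cdot)$. Applying Lemma A.1 to this conditional law gives

$$H_{t-1}(x_{t-1})\le H_{t-1}(w_t)+\tfrac52\mathbb E_{t-1}[w_t^2-x_{t-1}^2].$$

Let $d_t=\mathbb E_tx_t-\mathbb E_{t-1}x_t$. Combining the last inequality with Lemma A.2 and taking expectations, we get

$$\mathbb E\big[\tfrac1{10}d_t^2-e_td_t-4e_t^2\big]\le\mathbb EH_t(x_t)-\mathbb EH_{t-1}(x_{t-1})+\tfrac52\mathbb E[w_t^2-x_{t-1}^2].$$

Since $x_T=0$, (20) gives $H_T(x_T)=0$ and $H_0(x_0)\ge0$. Summing over $t$ yields

$$\sum_{t=1}^T\mathbb E\big[d_t^2-10e_td_t-40e_t^2\big]\le25\sum_{t=1}^T\mathbb E[w_t^2-x_{t-1}^2].\tag{24}$$

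Now put $\beta_t=d_t+e_t=\mathbb E_tw_t-\mathbb E_{t-1}w_t$. By the definition of the residual, $\beta_t=-\Delta\mathcal R(M)_t$. Set

$$\begin{gathered}r^2=\|\mathcal R(M)\|^2=\sum_t\mathbb E\beta_t^2,\qquad\varepsilon^2=\|M-M^*\|^2=\sum_t\mathbb Ee_t^2,\\I=\langle\mathcal R(M),M-M^*\rangle=\sum_t\mathbb E[\beta_te_t]=\sum_t\mathbb E[w_te_t].\end{gathered}$$

The left side of (24) equals $r^2-12I-29\varepsilon^2$. By (9), the right side is at most $25(2I-\varepsilon^2)$. Since $\varepsilon^2\le2I$ by (11), we conclude that

$$r^2\le62I+4\varepsilon^2\le70I.\qquad∎$$

## C Proof of Theorem 3.4

On $\mathcal E_N$, Lemma 2.3 gives existence and uniqueness. By (13) and $\hat g(\hat\alpha)=0$,

$$\tfrac14|\hat\alpha-\alpha^\Lambda|^2\le-(\hat\alpha-\alpha^\Lambda)^\top\hat g(\alpha^\Lambda).$$

Hence $|\hat\alpha-\alpha^\Lambda|\le4|\hat g(\alpha^\Lambda)|$. The vector $\alpha^\Lambda$ is deterministic, and $\mathbb Eg(\alpha^\Lambda)=0$ by (4). Thus $\mathbb E|\hat g(\alpha^\Lambda)|^2=\sigma^2/N$. The first bound in (15) follows from orthonormality, Theorem 3.2 and the triangle inequality.

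For the second bound we use the method of Ahlswede and Winter [2]. Let $s>0$. Since $Q$ is positive semidefinite,

$$\mathbb Ee^{-sQ}\preceq\mathbb E\big[\mathrm{Id}-sQ+\tfrac12s^2Q^2\big]\preceq e^{-s+s^2v/2}\,\mathrm{Id}.$$

The Golden–Thompson inequality states that $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$ for symmetric matrices. Applying it successively to the $N$ independent paths gives

$$\mathbb E\operatorname{tr}e^{-sN\hat Q}\le Ke^{N(-s+s^2v/2)}.$$

On $\mathcal E_N^c$ this trace is at least $e^{-sN/2}$. Markov's inequality with $s=1/(2v)$ gives the claim. ∎

## D Proof of Theorem 3.5

Fix $\alpha$, put $M=M(\alpha)$, and keep the notation of Appendix B. Define

$$\tilde x_t=y_t-Y_t^*,\qquad\tilde w_t=u_{t-1}-C_{t-1}.$$

Condition on the outer path. Then $\tilde x_t$ has the conditional law of $x_t$ given $\mathcal F_t$, and $\tilde w_t$ has the conditional law of $w_t$ given $\mathcal F_{t-1}$. The $\tilde x_t$ are conditionally independent of one another, and so are the $\tilde w_t$. Since $y_t-\Delta M_t-u_{t-1}=\tilde x_t+e_t-\tilde w_t$, we have

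$$-G(\alpha)=\sum_t\beta_t\Delta\mathbf M_t+\sum_t(\tilde x_t-\mathbb E_tx_t)\Delta\mathbf M_t-\sum_t(\tilde w_t-\mathbb E_{t-1}w_t)\Delta\mathbf M_t.$$

Call the three sums $S_1$, $S_2$ and $S_3$. The last two are centred, so the $j$-th component of $\mathbb EG(\alpha)$ is $\langle\mathcal R(M),M^j\rangle$.

By Cauchy–Schwarz and (16), $\mathbb E|S_1|^2\le\kappa Kr^2$. By (8) and the conditional Doob inequality,

$$\mathbb E_tx_t^2\le4\,\mathbb E_t\sum_{s>t}e_s^2,\qquad\mathbb E_{t-1}w_t^2\le4\,\mathbb E_{t-1}\sum_{s\ge t}e_s^2.$$

Conditional independence, the tower property and (16) therefore give

$$\mathbb E|S_2|^2\le4\,\mathbb E\sum_t|\Delta\mathbf M_t|^2\sum_{s>t}e_s^2\le4\kappa K\varepsilon^2,$$

$$\mathbb E|S_3|^2\le4\,\mathbb E\sum_t\big(\mathbb E_{t-1}|\Delta\mathbf M_t|^2\big)\sum_{s\ge t}e_s^2\le4\kappa K\varepsilon^2.$$

Using $r^2\le70I$ and $\varepsilon^2\le2I$, we obtain

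$$\mathbb E|G(\alpha)|^2\le\kappa K(r+4\varepsilon)^2\le200\,\kappa KI.\tag{25}$$

Let $M^\circ=M(\alpha^\circ)$ be the orthogonal projection of $M^*$ on $\Lambda$. Theorem 3.1 gives

$$(\alpha-\alpha^\circ)^\top\mathbb EG(\alpha)=\langle\mathcal R(M),M-M^\circ\rangle\ge I-\sqrt{70I}\,\delta\ge\tfrac12I-35\delta^2.\tag{26}$$

Put $\gamma=1/(400\kappa K)$ and $\alpha'=\alpha-\gamma G(\alpha)$. Note that $\kappa\ge1$, because $\mathbb E\operatorname{tr}Q=K$. For every $a\in\mathbb R^K$ we have $\|M(a)-M^*\|^2=|a-\alpha^\circ|^2+\delta^2$. Hence (25) and (26) imply

$$\mathbb E\|M(\alpha')-M^*\|^2\le\varepsilon^2-\tfrac12\gamma I+70\gamma\delta^2\le\big(1-\tfrac\gamma4\big)\varepsilon^2+70\gamma\delta^2.$$

Apply this conditionally on $\alpha^{(n)}$ and iterate from $\alpha^{(0)}=0$. The result is

$$\mathbb E\|M(\alpha^{(N)})-M^*\|^2\le e^{-\gamma N/4}\|M^*\|^2+280\,\delta^2,$$

which is the assertion. ∎
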